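\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amssymb, amsmath, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Def1}[theorem]{Definition}

\begin{document}
\title{On the Common Randomness Outer Bound for Receiver-Decomposable Two-way Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
We give a short proof of Hajizadeh's outer bound on the common randomness (CR) capacity of a finite-alphabet memoryless receiver-decomposable (RD) two-way channel whose terminals have no external randomness. The bound contains two auxiliary variables. We show that the two channel inputs are an optimal choice for them, so no cardinality reduction is needed. What remains is one estimate of the mutual information between the received sequences, which follows from the chain rule without Fano's inequality. We also show, separately, that the bound holds for every fixed error parameter below one.

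\section{Introduction}
CR capacity was introduced by Ahlswede and Csisz\'ar \cite{AC}. Venkatesan and Anantharam \cite{VA} determined it, with a strong converse, for two terminals joined by a pair of independent channels. Ahmadi and Safavi-Naini \cite{AS} gave lower and upper bounds for CR generation over Shannon's two-way channel \cite{Sh}. Hajizadeh \cite{Ha} considered RD two-way channels, whose two outputs are independent given the two inputs, when channel noise is the only source of randomness. The main result there, \cite[Theorem 2]{Ha}, is an outer bound with two auxiliary variables $U$ and $V$ of bounded cardinality. We know of no proof of it other than the original.

That proof takes $U$ and $V$ to be the past outputs of the two terminals. Their alphabets grow with the block length, so two successive cardinality reductions are applied, and both variables are then enlarged to restore the Markov conditions. Fano's inequality and several further estimates connect the result to the amount of CR.

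We keep from \cite{Ha} the plan of computing the entropies of the received sequences, and make two changes. First, the joint entropy is the only one that enters with a minus sign, and it has an exact expression with no auxiliary variable. For the marginal entropies, upper bounds suffice. We may therefore discard the past outputs and take $U=X_1$, $V=X_2$, which removes both reductions and the repair of the Markov conditions. Second, each terminal knows the agreed value up to two possibilities. This observation replaces Fano's inequality and gives one estimate from which all four terms of the bound follow.

With inputs $X_1,X_2$ and outputs $Y_1,Y_2$, the bound turns out to be
\begin{IEEEeqnarray}{rCl}
R^* & \triangleq & \max_{p(x_1,x_2)} \Big[ \min\{H(Y_1|X_1,X_2),\, I(X_1;Y_2|X_2)\} \nonumber\\
&& \qquad\quad +\, \min\{H(Y_2|X_1,X_2),\, I(X_2;Y_1|X_1)\} \Big]. \label{Rstar}
\end{IEEEeqnarray}
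Each minimum compares the noise that a terminal observes with the information that it can pass to its partner.

As an illustration, take the binary example of \cite{Ha}. Alice receives $X_2$ through a binary symmetric channel with crossover probability $p_1$ if $X_1=0$ and $p_2$ if $X_1=1$. Bob receives $X_1$ in the same way, with crossover probability $q_1$ if $X_2=0$ and $q_2$ if $X_2=1$.
\begin{itemize}
\item[i.] $p_1=p_2=q_1=0$, $q_2=1/2$: The first minimum in (\ref{Rstar}) is zero. The second is $\min\{\beta,H(X_2|X_1)\}$, where $\beta=\Pr\{X_2=1\}$. Hence $R^*=\max_\beta\min\{\beta,h(\beta)\}\approx 0.773$, with $h$ the binary entropy function.
\item[ii.] $p_1=p_2=q_2=1/2$, $q_1=0$: The second minimum is zero. The first is at most $1$, with equality when $X_2=0$ and $X_1$ is uniform. Hence $R^*=1$, which Alice attains by forwarding each bit that she receives while Bob sends $0$.
\end{itemize}

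We do not claim that $R^*$ is achievable in general. We turn to the formal model and the proof.

\section{Definition}
All alphabets are finite and all logarithms are to base $2$.
\begin{Def1} \label{RDdef}
A memoryless two-way channel with input alphabets $\mathcal{X}_1,\mathcal{X}_2$ and output alphabets $\mathcal{Y}_1,\mathcal{Y}_2$ is \emph{receiver-decomposable} if its transition law has the form
\begin{IEEEeqnarray*}{rCl}
W(y_1,y_2|x_1,x_2) & = & W_1(y_1|x_1,x_2)\,W_2(y_2|x_1,x_2).
\end{IEEEeqnarray*}
\end{Def1}

At step $i=1,\ldots,n$, the terminals send $X_{1,i}=f_i(Y_1^{i-1})$ and $X_{2,i}=g_i(Y_2^{i-1})$, where $f_i$ and $g_i$ are deterministic. The received sequences thus have the law
\begin{IEEEeqnarray}{rCl}
P(y_1^n,y_2^n) & = & \prod_{i=1}^n W\big(y_{1,i},y_{2,i}\,\big|\,f_i(y_1^{i-1}),g_i(y_2^{i-1})\big). \label{law}
\end{IEEEeqnarray}
The terminals then compute $\Phi=\Phi(Y_1^n)$ and $\Psi=\Psi(Y_2^n)$ in $[1:K]\cup\{e\}$, where $e$ signals failure. As in \cite{Ha}, these maps form an $(n,K,\lambda)$ \emph{strategy} if
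\begin{equation} \label{unif}
\frac{1-\lambda}{K} \leq \Pr\{\Phi=\Psi=l\} \leq \frac{1+\lambda}{K}, \qquad l\in[1:K].
\end{equation}
A rate $R$ is \emph{achievable} if there are $(n,K_n,\lambda_n)$ strategies with $\lambda_n\to0$ and $\liminf_n \frac1n\log K_n\geq R$. The \emph{CR capacity} is the supremum of the achievable rates.

For a distribution $p(u,v)p(x_1|u)p(x_2|v)$ followed by the channel $W$, the four terms of the bound in \cite{Ha} are
\begin{IEEEeqnarray*}{rCl}
A & \triangleq & H(Y_1|X_1,X_2)+H(Y_2|X_1,X_2),\\
B & \triangleq & H(Y_1|X_1,X_2)+I(X_2;Y_1|X_1,U),\\
C & \triangleq & H(Y_2|X_1,X_2)+I(X_1;Y_2|X_2,V),\\
D & \triangleq & I(X_2;Y_1|X_1,U)+I(X_1;Y_2|X_2,V).
\end{IEEEeqnarray*}
Fix an $(n,K,\lambda)$ strategy with $0\leq\lambda<1$. The next three steps prove Theorem \ref{main} below.

\medskip
\noindent\emph{Step 1: the entropies.}
Let $Q$ be the usual time index, uniform on $[1:n]$ and independent of $(Y_1^n,Y_2^n)$. Put $X_k=X_{k,Q}$ and $Y_k=Y_{k,Q}$ for $k=1,2$. The same channel acts at every step, so these variables have a law of the form $p(x_1,x_2)W(y_1,y_2|x_1,x_2)$. Taking the expectation of $-\log$ of (\ref{law}) gives
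\begin{equation} \label{joint}
H(Y_1^n,Y_2^n) = n\,\mathbb{E}[-\log W(Y_1,Y_2|X_1,X_2)] = nH(Y_1,Y_2|X_1,X_2).
\end{equation}
Since $Y_k^{i-1}$ determines $X_{k,i}$, we also have
\begin{equation} \label{marg}
H(Y_k^n) = \sum_{i=1}^n H(Y_{k,i}|Y_k^{i-1}) \leq \sum_{i=1}^n H(Y_{k,i}|X_{k,i}) = nH(Y_k|X_k,Q) \leq nH(Y_k|X_k).
\end{equation}

\noindent\emph{Step 2: the auxiliary variables.}
Take $U=X_1$ and $V=X_2$. The joint law has the form $p(u,v)p(x_1|u)p(x_2|v)$ however the inputs are correlated. The RD property and the definitions of $B,C,D$ give
\begin{equation} \label{terms}
A=H(Y_1,Y_2|X_1,X_2), \quad B=H(Y_1|X_1), \quad C=H(Y_2|X_2), \quad D=B+C-A.
\end{equation}
Now $I(Y_1^n;Y_2^n)$ equals $H(Y_1^n)+H(Y_2^n)-H(Y_1^n,Y_2^n)$, and it is at most each of these three entropies. By (\ref{joint}) and (\ref{marg}),
\begin{equation} \label{upper}
I(Y_1^n;Y_2^n) \leq n\min\{A,B,C,D\}.
\end{equation}

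\noindent\emph{Step 3: the agreed value.}
Let $Z=\Phi$ if $\Phi=\Psi$, and let $Z=e$ otherwise. Keeping only the terms $l\in[1:K]$ in $H(Z)$ and using (\ref{unif}), we get
\begin{equation} \label{lower}
H(Z) \geq (1-\lambda)\log\frac{K}{1+\lambda} \geq (1-\lambda)\log K-1.
\end{equation}
From $I(Y_1^n;Z)\leq I(Y_1^n;Y_2^n,Z)\leq I(Y_1^n;Y_2^n)+H(Z|Y_2^n)$ we get the well-known inequality
\begin{equation} \label{common}
H(Z) \leq I(Y_1^n;Y_2^n)+H(Z|Y_1^n)+H(Z|Y_2^n).
\end{equation}
The last two terms are at most $1$ each, because $Z\in\{\Phi(Y_1^n),e\}$ and $Z\in\{\Psi(Y_2^n),e\}$. Thus (\ref{upper})--(\ref{common}) yield
\begin{equation*}
(1-\lambda)\log K \leq n\min\{A,B,C,D\}+3.
\end{equation*}

For $U=X_1$ and $V=X_2$, the numbers $A,B,C,D$ are the four sums formed by taking one entry from each minimum in (\ref{Rstar}). So $\min\{A,B,C,D\}$ is the bracket in (\ref{Rstar}). It is continuous in $p(x_1,x_2)$, and hence some input law attains its maximum $R^*$. Passing to that law, dividing by $n$, and letting $n\to\infty$ and $\lambda\to0$, we have proved the following.

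\begin{theorem} \label{main}
Every $(n,K,\lambda)$ strategy with $0\leq\lambda<1$ over an RD two-way channel satisfies
\begin{equation} \label{finite}
(1-\lambda)\log K \leq nR^*+3.
\end{equation}
Consequently, the CR capacity is at most $\min\{A,B,C,D\}$ for some distribution $p(u,v)p(x_1|u)p(x_2|v)$ with $|\mathcal{U}|\leq|\mathcal{X}_1|$ and $|\mathcal{V}|\leq|\mathcal{X}_2|$. One may take $U=X_1$ and $V=X_2$, with $p(x_1,x_2)$ a maximizer in (\ref{Rstar}).
\end{theorem}

This contains \cite[Theorem 2]{Ha}, which is the same capacity bound with the larger limits $|\mathcal{U}|\leq|\mathcal{X}_1|(|\mathcal{X}_1||\mathcal{X}_2|+1)$ and $|\mathcal{V}|\leq|\mathcal{X}_1||\mathcal{X}_2|^2$. The two bounds in fact have the same value. For any admissible $U$, the Markov chain $U\to(X_1,X_2)\to Y_1$ gives
\begin{equation*}
I(X_2;Y_1|X_1,U) = H(Y_1|X_1,U)-H(Y_1|X_1,X_2) \leq I(X_2;Y_1|X_1),
\end{equation*}
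and likewise for $V$. Replacing $(U,V)$ by $(X_1,X_2)$ therefore decreases none of $A,B,C,D$.

\medskip
\noindent\emph{A strong outer bound.}
The notion of a strong outer bound, in which $\lambda$ stays fixed, is also defined in \cite{Ha}, although the argument there needs $\lambda\to0$. We now show that $R^*$ is such a bound for $\lambda<1$. This is not needed for Theorem \ref{main}. The method is to condition on success, as in Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TW}.

Fix $0\leq\lambda<1$ and a sequence of $(n,K_n,\lambda)$ strategies. Condition on the event $\{Z\neq e\}$, whose probability is $\gamma_n\geq1-\lambda$, and mark quantities under the conditioned law with a tilde. Now $Z$ is a function of either received sequence, and each of its values has probability at most $(1+\lambda)/((1-\lambda)K_n)$. Hence (\ref{common}) gives
\begin{equation} \label{slower}
\log K_n-\log\frac{1+\lambda}{1-\lambda} \leq \tilde H(Z) \leq \tilde I(Y_1^n;Y_2^n).
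\end{equation}

Write $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, and let $\mu_n$ be the conditioned law of $(X,Y)$. The index $Q$ is still uniform and independent of the received sequences, and past outputs still determine the inputs. So (\ref{marg}) holds with tildes. The same computation for the pair of outputs gives $\tilde H(Y_1^n,Y_2^n)\leq n\tilde H(Y|X)$. On the other hand, on its support the conditioned law is (\ref{law}) divided by $\gamma_n$, so
\begin{equation*}
\tilde H(Y_1^n,Y_2^n) = n\,\tilde{\mathbb{E}}[-\log W(Y|X)]+\log\gamma_n = n\tilde H(Y|X)+n\delta_n+\log\gamma_n,
\end{equation*}
where $\delta_n\geq0$ is the relative entropy of $\mu_n(x,y)$ with respect to $\nu_n(x,y)\triangleq\mu_n(x)W(y|x)$. Comparing the two relations, we obtain
\begin{equation} \label{close}
n\delta_n\leq\log\frac{1}{1-\lambda} \qquad\text{and}\qquad 0\leq n\tilde H(Y|X)-\tilde H(Y_1^n,Y_2^n)\leq\log\frac{1}{1-\lambda}.
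\end{equation}

For an arbitrary law $\mu$ of $(X,Y)$, let
\begin{equation*}
F(\mu) \triangleq \min\big\{H(Y|X),\ H(Y_1|X_1),\ H(Y_2|X_2),\ H(Y_1|X_1)+H(Y_2|X_2)-H(Y|X)\big\},
\end{equation*}
with all entropies computed under $\mu$. Bound the mutual information in (\ref{slower}) as in Step 2, using (\ref{close}) in place of (\ref{joint}). The result is
\begin{equation*}
\log K_n \leq nF(\mu_n)+\log\frac{1+\lambda}{(1-\lambda)^2}.
\end{equation*}
Since $\delta_n\to0$, Pinsker's inequality $\|\mu_n-\nu_n\|_1^2\leq(2\ln2)\delta_n$ shows that $\mu_n-\nu_n\to0$. The function $F$ is uniformly continuous on the probability simplex, so $F(\mu_n)-F(\nu_n)\to0$. Finally, $F(\nu_n)\leq R^*$ by (\ref{terms}). This proves the following.

\begin{theorem} \label{strong}
For each fixed $0\leq\lambda<1$, every sequence of $(n,K_n,\lambda)$ strategies over an RD two-way channel satisfies $\limsup_n\frac1n\log K_n\leq R^*$.
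\end{theorem}

The condition $\lambda<1$ is necessary, since for $\lambda\geq1$ the choice $\Phi=\Psi=e$ satisfies (\ref{unif}) for every $K$.

\medskip
\noindent\emph{Comparison with independent channels.}
Suppose that $W(y_1,y_2|x_1,x_2)=W_1(y_1|x_2)W_2(y_2|x_1)$. The two entropies in (\ref{Rstar}) become $H(Y_1|X_2)$ and $H(Y_2|X_1)$, which depend only on the input marginals. Moreover, $I(X_1;Y_2|X_2)\leq I(X_1;Y_2)$ and $I(X_2;Y_1|X_1)\leq I(X_2;Y_1)$. The right-hand sides also depend only on the marginals, and equality holds for independent inputs. Therefore
\begin{equation*}
R^* = \max_{p(x_1)p(x_2)}\Big[\min\{H(Y_1|X_2),I(X_1;Y_2)\}+\min\{H(Y_2|X_1),I(X_2;Y_1)\}\Big].
\end{equation*}
By \cite{VA}, this expression is the CR capacity of the pair of channels when there are no external random sources. The bound is thus tight in this case, as noted in \cite{Ha}.

\end{document}
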